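# Lipschitz Metric Selections in Continuous Function Spaces: A Threshold at Strong Unicity Constant 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $T$ be a compact metric space, let $G$ be a proximinal subspace of the real space $C(T)$, of any dimension, and let $\Gamma$ be its uniform Hausdorff strong unicity constant. We ask how large $\Gamma$ must be to guarantee that a best approximation can be chosen as a Lipschitz function of the data. If $\Gamma>1/2$, there is a selection with Lipschitz constant $2/\Gamma$, and this bound is best possible for every infinite $T$. If all derived sets of $T$ of finite order are nonempty, as for $T=[0,1]$, there is a subspace with $\Gamma=1/2$ whose metric projection is Lipschitz continuous but has no selection that is uniformly continuous on $C(T)$. For every other compact metric space, $\Gamma>0$ suffices for a Lipschitz selection.

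**Keywords**—Error bounds, Lipschitz selections, Metric projections, Strong uniqueness, Derived sets.

## 1. INTRODUCTION

Suppose that a minimization problem depends on data and may have many solutions. An error bound controls the distance from a feasible point to the solution set. When the bound is uniform in the data, it also controls how fast the solution set moves. A method for solving the problem, however, returns a single solution. We study whether that solution can be made as stable as the set from which it is taken.

Our problem is best approximation from a closed subspace $G$ of $C(T)$, the space of real continuous functions on a compact space $T$ with the supremum norm. Put
$$d(f):=\operatorname{dist}(f,G),\qquad P_G(f):=\{g\in G:\|f-g\|=d(f)\}.$$
If $G$ is proximinal (that is, $P_G(f)$ is never empty), its *uniform Hausdorff strong unicity constant* $\Gamma=\Gamma(G)$ is the largest $\gamma\in[0,1]$ such that
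$$\|f-g\|\ge d(f)+\gamma\operatorname{dist}(g,P_G(f)),\qquad f\in C(T),\ g\in G. \tag{1}$$
Otherwise we put $\Gamma=0$. Let $\Lambda$ be the Lipschitz constant of $P_G$ for the Hausdorff distance. By the inequality of Cheney [1] and Park [2],
$$\Lambda\le 2/\Gamma. \tag{2}$$
A *metric selection* is a mapping $s:C(T)\to G$ with $s(f)\in P_G(f)$ for all $f$. We write $\Lambda_s=\Lambda_s(G)$ for the infimum of the Lipschitz constants of all metric selections.

For finite-dimensional $G$, a theorem of Li [3] says that four conditions coincide:

(a) $\Gamma>0$;
(b) $\Lambda<\infty$;
(c) $\Lambda_s<\infty$;
(d) $\{t:g(t)\ne0\}$ is compact for every $g\in G$.

Bartelt and Li [4] computed $\Gamma$ and $\Lambda$ for $G=\operatorname{span}\{g_1\}$. In particular, under (d),
$$\Gamma=\min\{|g_1(t)|/\|g_1\|:g_1(t)\ne0\}. \tag{3}$$
Later work includes sharp Lipschitz constants for polynomials on finite sets [5] and Lipschitz selections in $\mathbb R^n$ obtained as limits of best $\ell_p$-approximations [6,7]. The general selection theorems based on the Steiner point [8] or on finiteness principles [9] require values of bounded dimension.

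In infinite dimensions, $\Gamma>0$ gives a continuous selection, by (2) and Michael's theorem. The case $\Gamma=1$ is the $1\frac12$-ball property, which closed subalgebras have [10,11]. The closest earlier result on Lipschitz choices is Kalton's theorem that $C(T)$ is an absolute 2-Lipschitz retract for compact metric $T$ [12]; see [13] for a recent extension.

We ask which values of $\Gamma$ force $\Lambda_s<\infty$ when the dimension is unrestricted. We have not found this question in the literature. Li's theorem suggests that only the positivity of $\Gamma$ should matter. In fact its numerical value is decisive. For $T=[0,1]$ we prove that
$$\sup\{\Lambda_s(G):\Gamma(G)\ge\gamma\}=\begin{cases}2/\gamma,&1/2<\gamma\le1,\\ \infty,&0<\gamma\le1/2,\end{cases} \tag{4}$$
and that the supremum is attained in both cases. Thus Cheney's bound holds for a selection while $\Gamma>1/2$. At $\Gamma=1/2$ there may be no Lipschitz selection at all, although $\Lambda\le4$.

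We also determine the compact metric spaces on which this failure occurs. Let $T^{(0)}:=T$, and let $T^{(n+1)}$ be the set of accumulation points of $T^{(n)}$. We say that $T$ has *finite height* if $T^{(n)}=\emptyset$ for some integer $n$. The failure occurs exactly when $T$ does not have finite height.

ASSUMPTION 1. *Throughout, $(T,\rho)$ is a nonempty compact metric space, $G$ is a closed linear subspace of $C(T)$, and $0<\gamma\le1$.*

Section 2 derives from (1) a restriction on the measures that annihilate $G$, and from this a representation of $G$ when $\Gamma>1/2$. Section 3 contains the main theorems. The constructions used in their proofs are collected in Section 4, which depends on no earlier result except Lemma 3.

## 2. HAUSDORFF STRONG UNICITY

Let $G^\perp\subset C(T)^*$ be the space of measures annihilating $G$. A *circuit* of $G$ is an extreme point of the unit ball of $G^\perp$ that has norm one. We write $c(t)$ for the mass of a measure $c$ at $t$.

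Suppose that a finitely supported measure $c$ of norm one is a convex combination, with positive coefficients, of measures $c_j$ of norm at most one. Integrating the function $\operatorname{sgn}c(t)$ shows that
$$\operatorname{supp}c_j\subset\operatorname{supp}c\qquad\text{and}\qquad c_j(t)c(t)\ge0\ \text{ for all }t. \tag{5}$$
Consequently, for finite $F\subset T$, every circuit of $G|_F\subset C(F)$ is a circuit of $G$.

Call a subspace *$\gamma$-balanced* if each of its circuits $c$ has finite support and
$$\sum_{t\ne x}|c(t)|\le|c(x)|/\gamma\qquad\text{for every }x\in\operatorname{supp}c. \tag{6}$$
By the preceding observation, this property passes from $G$ to $G|_F$.

LEMMA 2. *If $\Gamma(G)\ge\gamma$, then $G$ is $\gamma$-balanced, and every circuit has at most $1+1/\gamma$ support points.*

PROOF. Let $c$ be a circuit and $A$ a Borel set with $\alpha:=|c|(A)>0$. It suffices to show that
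$$1-\alpha\le\alpha/\gamma. \tag{7}$$
Indeed, applying (7) to disjoint neighborhoods of support points bounds their number, and $A=\{x\}$ then gives (6).

Let $\mu$ be the restriction of $c$ to $T\setminus A$. Then $\|\mu\|=1-\alpha$, and $|\mu(g)|\le\alpha\|g\|$ for $g\in G$. For $\epsilon>0$ put
$$D:=\{f:d(f)\le1,\ \|f\|\le1+\epsilon\}.$$
We claim that $\mu(f)\le\|\mu\|+\epsilon\alpha/\gamma$ on $D$. This is clear if $\|f\|\le1$. Otherwise, given $\eta>0$, use (1) to choose $p\in P_G(f)$ with $\|p\|\le(\|f\|-d(f))/\gamma+\eta$. For $\theta:=(\|f\|-1)/(\|f\|-d(f))\in(0,1]$ we have $\|f-\theta p\|\le1$ and $\|\theta p\|\le\epsilon/\gamma+\eta$. The claim follows on letting $\eta\to0$.

The set $D$ is the polar of the weak\* compact set $\operatorname{conv}\big(B_{G^\perp}\cup(1+\epsilon)^{-1}B_{C(T)^*}\big)$, where $B$ denotes the unit ball. By the bipolar theorem, there is $\nu_\epsilon\in G^\perp$ with
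$$\|\nu_\epsilon\|+(1+\epsilon)\|\mu-\nu_\epsilon\|\le\|\mu\|+\epsilon\alpha/\gamma.$$
The triangle inequality gives $\|\mu-\nu_\epsilon\|\le\alpha/\gamma$. Hence a weak\* cluster point $\nu\in G^\perp$, as $\epsilon\to0$, satisfies
$$\|\nu\|+\|\mu-\nu\|\le1-\alpha,\qquad\|\mu-\nu\|\le\alpha/\gamma. \tag{8}$$
It follows that $\|\nu\|+\|c-\nu\|\le1$. Since $c$ is extreme, $\nu=\tau c$ with $0\le\tau\le1$. But then $\|\nu\|+\|\mu-\nu\|=1-\alpha+2\tau\alpha$, so $\tau=0$. The second inequality in (8) is now (7). ∎

A *box* is a pair $(l,u)$ of bounded functions with $l\le u$, and $[l,u]$ is the set of functions between them. The distance between two boxes is $\max\{\|l-l'\|,\|u-u'\|\}$. The next lemma is a proximity estimate of a familiar kind (compare [6,14]). We prove it with the constant that we need.

LEMMA 3. *Let $F$ be finite and let $V\subset C(F)$ be $\gamma$-balanced. When $V\cap[l,u]\ne\emptyset$, let $\sigma(l,u)$ be its element of least Euclidean norm.*

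(i) *The mapping $\sigma$ is $(1/\gamma)$-Lipschitz for the supremum norm.*

(ii) *If $V\cap[l,u]\neq\emptyset$, every $v\in V\cap[l-\epsilon,u+\epsilon]$ is within $\epsilon/\gamma$ of an element of $V\cap[l,u]$.*

PROOF. Let $v=\sigma(l,u)$ and $v'=\sigma(l',u')$, where the boxes are at distance $\epsilon$. Put $q:=v-v'$ and $E:=\{t:|q(t)|\le\epsilon\}$.

Suppose that $z\in V$ vanishes on $E$ and that $zq\ge0$. Where $z(t)>0$, we have $q(t)>\epsilon$, so $v(t)>l(t)$ and $v'(t)<u'(t)$. Where $z(t)<0$, we similarly have $v(t)<u(t)$ and $v'(t)>l'(t)$. Thus $v-\tau z\in[l,u]$ and $v'+\tau z\in[l',u']$ for small $\tau>0$. Minimality gives $\langle v,z\rangle\le0\le\langle v',z\rangle$. Hence $\langle q,z\rangle\le0$, and so $z=0$.

Let $x\notin E$. By Stiemke's theorem, a subspace of $\mathbb R^m$ with no nonzero nonnegative vector is orthogonal to a strictly positive vector. So there are numbers $c(t)$, $t\notin E$, with $c(t)q(t)>0$, such that $\sum_{t\notin E}c(t)z(t)=0$ whenever $z\in V$ vanishes on $E$. They can therefore be completed on $E$ to an element of $V^\perp$.

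Normalize this element and write it as a convex combination of circuits. By (5), one of these circuits, again called $c$, has $c(x)q(x)>0$ and $cq\ge0$ off $E$. Since $c$ annihilates $q$,
$$|c(x)|\,|q(x)|\le\epsilon\sum_{t\in E}|c(t)|\le\epsilon|c(x)|/\gamma.$$
This proves (i). For (ii), take $v+\sigma(l-v,u-v)$ and note that $\sigma(l-v-\epsilon,u-v+\epsilon)=0$. ∎

When $\Gamma>1/2$, Lemma 2 leaves only circuits on one or two points. Thus $G$ is a Grothendieck G-space (see [15]), and the ratios in its defining relations are bounded. We now absorb these ratios into one weight, which plays the role of $|g_1|/\|g_1\|$ in (3).

Let $\Delta:=T\times\{-1,1\}$, with the involution $-(t,\varepsilon):=(t,-\varepsilon)$. We identify $C(T)$ with the odd continuous functions on $\Delta$ by $f(t,\varepsilon):=\varepsilon f(t)$. Let $Z\subset\Delta$ be the set of common zeros of $G$.

THEOREM 4. *Suppose that $\Gamma(G)\ge\gamma>1/2$. Then there exist a compact metrizable space $S$ with a continuous involution $\xi\mapsto-\xi$, a continuous surjection $\pi:\Delta\to S$ with $\pi(-x)=-\pi(x)$, and an even function $w:\Delta\to[\gamma,1]$, continuous off $Z$, such that*
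$$G=\{w\cdot(h\circ\pi):h\in C(S),\ h\text{ odd}\}. \tag{9}$$

PROOF. Write $x\sim y$ if there is $\lambda>0$ with
$$g(x)=\lambda g(y)\qquad\text{for all }g\in G. \tag{10}$$
This is an equivalence relation that respects the involution, and $Z$ is one class if it is nonempty. If $x,y\notin Z$ are distinct and equivalent, they lie over distinct points of $T$. The relation (10) then spans the annihilator of the restriction of $G$ to those two points, so it is a multiple of a circuit. By Lemma 2, $\gamma\le\lambda\le1/\gamma$. In all other cases we may take $\lambda=1$.

It follows that $\sim$ is closed. Hence $S:=\Delta/\!\sim$ is compact and metrizable. Let $\pi$ be the quotient mapping.

Choose a dense sequence $(g_n)$ in the unit ball of $G$, and put $N:=\sum2^{-n}|g_n|$. This function is continuous and even, and it vanishes exactly on $Z$. Moreover, $N(x)=\lambda N(y)$ whenever (10) holds. Let $M(\xi)$ and $m(\xi)$ be the maximum and minimum of $N$ on $\pi^{-1}(\xi)$. Then $M$ is upper semicontinuous, $m$ is lower semicontinuous, and $M\le m/\gamma$.

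By Proposition 10, there is $r\in C(S)$ with $M\le r\le m/\gamma$. Averaging with its reflection makes $r$ even. Define $w:=N/(r\circ\pi)$ off $Z$ and $w:=1$ on $Z$. Then $\gamma\le w\le1$, and $w(x)=\lambda w(y)$ whenever (10) holds off $Z$.

If $g\in G$, then $g/w$ is odd and constant on classes. It is continuous, also at points of $Z$, because $|g/w|\le|g|/\gamma$. This gives one inclusion in (9).

Conversely, an odd $h\in C(S)$ vanishes on $\pi(Z)$. So $w\cdot(h\circ\pi)$ is odd and continuous, vanishes on $Z$, and satisfies every relation (10). Since $1+1/\gamma<3$, Lemma 2 shows that it is annihilated by every circuit. By the Krein–Milman theorem it is annihilated by $G^\perp$, and hence it belongs to $G$. ∎

For smaller $\Gamma$ we use a different tool, available when $T$ is countable. Let $\widetilde G$ be the space of bounded functions $v$ on $T$ such that $v|_F\in G|_F$ for every finite $F$. A box $(l,u)$ is *feasible* if $\widetilde G\cap[l,u]\ne\emptyset$. It is *regular* if $l$ is upper semicontinuous and $u$ is lower semicontinuous.

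If $F$ is closed and $v\in C(F)$ lies between $l$ and $u$, we may *pin* the box to $v$ on $F$, by replacing both bounds there with $v$. Pinning preserves regularity.

LEMMA 5. *Let $T$ be countable and $\Gamma(G)\ge\gamma$.*

(i) *There is a $(1/\gamma)$-Lipschitz mapping $\tilde\sigma$ on the feasible boxes with $\tilde\sigma(l,u)\in\widetilde G\cap[l,u]$.*

(ii) *If $(l,u)$ is regular and feasible, then $G\cap[l,u]\ne\emptyset$. Moreover, every $g\in G\cap[l-\epsilon,u+\epsilon]$ is within $\epsilon/\gamma$ of an element of $G\cap[l,u]$.*

PROOF. Let $F_1\subset F_2\subset\cdots$ be finite sets with union $T$. Apply Lemma 3 to each $G|_{F_k}$ and take pointwise limits along a fixed free ultrafilter. This gives $\tilde\sigma$ and proves (i). Since $\tilde\sigma(l,u)=0$ when $l\le0\le u$, the statement of Lemma 3(ii) also holds for $\widetilde G$.

Here $C(T)^*=\ell_1(T)$, and every closed bounded convex subset of $\ell_1$ is the norm-closed convex hull of its extreme points [16]. Circuits have finite support, so they annihilate $\widetilde G$. Hence all of $G^\perp$ annihilates $\widetilde G$.

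Let $(l,u)$ be regular, let $v\in\widetilde G\cap[l,u]$, and let $\eta>0$. We claim that $G$ meets the open convex set
$$O:=\{h\in C(T):l-\eta<h<u+\eta\},$$
which is nonempty by Proposition 10. If not, some $\nu\in G^\perp$ is positive on $O$. Pin $(l-\eta/2,u+\eta/2)$ to $v-(\eta/2)\operatorname{sgn}\nu$ on $F_k$, and use Proposition 10 to insert a continuous function $h_k$. Then $h_k\in O$, and dominated convergence gives
$$\nu(h_k)\to\nu(v)-\eta\|\nu\|/2<0.$$
This contradiction proves the claim.

Choose $g_1\in G\cap[l-1/2,u+1/2]$. Given $g_k\in G\cap[l-2^{-k},u+2^{-k}]$, the intersection
$$[l,u]\cap[g_k-2^{-k}/\gamma,\ g_k+2^{-k}/\gamma]$$
is defined by a regular box, which is feasible by Lemma 3(ii) for $\widetilde G$. Applying the claim to it gives $g_{k+1}\in G\cap[l-2^{-k-1},u+2^{-k-1}]$ with $\|g_{k+1}-g_k\|\le2^{1-k}/\gamma$. The limit lies in $G\cap[l,u]$.

The last assertion follows by applying this result to $[l,u]\cap[g-\epsilon/\gamma,g+\epsilon/\gamma]$. ∎

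## 3. LIPSCHITZ CONSTANTS OF SELECTIONS

The representation (9) reduces the choice of a best approximation to the insertion of a continuous function between two semicontinuous ones. Kalton's nonexpansive insertion method [12] then applies. For subalgebras the reduction is immediate, so that special case of the next theorem is essentially his.

THEOREM 6. *If $\Gamma(G)\ge\gamma>1/2$, then $P_G$ has a $(2/\gamma)$-Lipschitz selection. For every infinite $T$ and every $\gamma\in(1/2,1]$, there is a subspace with $\Gamma=\gamma$ and $\Lambda_s=2/\gamma$.*

PROOF. We use the notation of Theorem 4. For $f\in C(T)$, define $\ell_f:=(f-d(f))/w$ on $\Delta\setminus Z$ and $\ell_f:=0$ on $Z$. We have $f\le d(f)$ on $Z$, and $\ell_f\le(f-d(f))_+/\gamma$ everywhere. Therefore $\ell_f$ is upper semicontinuous. Put
$$L_f(\xi):=\max_{\pi^{-1}(\xi)}\ell_f,\qquad U_f(\xi):=-L_f(-\xi).$$
These bounded functions are upper and lower semicontinuous, respectively.

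Let $h\in C(S)$ be odd and $g=w\cdot(h\circ\pi)$. Since $f-g$ is odd, $g\in P_G(f)$ means that $f-g\le d(f)$ on $\Delta$. Also $h\circ\pi=0$ on $Z$. Hence
$$g\in P_G(f)\iff L_f\le h\iff h\le U_f.$$
In particular $L_f\le U_f$, because $G$ is proximinal.

Let $k_f:=\Theta(L_f,U_f)$ be the function given by Proposition 10. Its odd part $h_f(\xi):=\frac12(k_f(\xi)-k_f(-\xi))$ also lies in $[L_f,U_f]$. Thus $s(f):=w\cdot(h_f\circ\pi)$ is a metric selection, and
$$\|s(f)-s(f')\|\le\|k_f-k_{f'}\|\le\|\ell_f-\ell_{f'}\|\le\frac2\gamma\|f-f'\|.$$

For the second assertion, Proposition 13 gives a subspace with $\Gamma\ge\gamma$ and $\Lambda_s\ge2/\gamma$. By the first assertion $\Lambda_s\le2/\Gamma$, so equality holds in both. ∎

At $\Gamma=1/2$, circuits on three points become possible. They allow the data to prescribe the jumps of every best approximation across many pairs of nearby points. It is known from nonlinear Banach space theory that quotient mappings which record jumps can fail to have Lipschitz right inverses [17,18]. Proposition 14 builds this obstruction into a metric projection with $\Gamma\ge1/2$, and the bisection argument below makes it quantitative.

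THEOREM 7. *Suppose that $T$ does not have finite height. Then there exist a subspace $G$ with $\Gamma(G)=1/2$ and a function $f_0\in C(T)$ with the following property. For every metric selection $s$, every $\kappa\in(0,1]$, and every integer $n\ge1$, there are $f,f'$ within $\kappa$ of $f_0$ such that*
$$\|f-f'\|\le\kappa2^{-n},\qquad\|s(f)-s(f')\|\ge\frac n3\,\kappa2^{-n}. \tag{11}$$
*In particular, no metric selection is Lipschitz continuous near $f_0$, and none is uniformly continuous on $C(T)$.*

PROOF. Take $G$, $W$, $a_i$, $b_i$, and $f_\alpha$ $(\alpha\in\Omega)$ from Proposition 14, and write $g_\alpha:=s(f_\alpha)$. We show by induction on $k=0,\dots,n$ that there are $p\in W\cap T^{(n-k)}$ and $\alpha,\alpha'\in\Omega$, of norm at most $\kappa$, with
$$\|\alpha-\alpha'\|\le\kappa2^{-k},\qquad g_\alpha(p)-g_{\alpha'}(p)\ge\frac k3\,\kappa2^{-k}. \tag{12}$$
For $k=0$, take $\alpha=\alpha'=0$ and any $p\in W\cap T^{(n)}$.

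Suppose that (12) holds for some $k<n$, and put $r:=\kappa2^{-k-1}$. The functions $g_\alpha$ and $g_{\alpha'}$ are continuous at $p$. By Proposition 14(i), there is therefore an index $i$ with $\alpha_i=\alpha_i'=0$, with $a_i,b_i\in W\cap T^{(n-k-1)}$, and with
$$g_\alpha(b_i)-g_{\alpha'}(a_i)>\frac{2kr}3-\frac r3.$$
Let $\alpha''$ be obtained from $(\alpha+\alpha')/2$ by changing its $i$th coordinate to $r$. Then $\|\alpha''\|\le\kappa$, and $\alpha''$ is within $r$ of both $\alpha$ and $\alpha'$. By Proposition 14(ii), $g_{\alpha''}(a_i)-g_{\alpha''}(b_i)=r$. Hence
$$\big[g_\alpha(b_i)-g_{\alpha''}(b_i)\big]+\big[g_{\alpha''}(a_i)-g_{\alpha'}(a_i)\big]>\frac{2(k+1)r}3.$$
One of the two brackets exceeds $(k+1)r/3$, which gives (12) for $k+1$. The case $k=n$ is (11).

Now apply (11), with $\kappa=1$, to the selection $f\mapsto2^{-n}s(2^nf)$. We obtain $h,h'$ with $\|h-h'\|\le1$ and $\|s(h)-s(h')\|\ge n/3$. As $n$ is arbitrary, $s$ is not uniformly continuous. Finally, $\Gamma\ge1/2$ by Proposition 14, and Theorem 6 excludes $\Gamma>1/2$. ∎

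Each step of this induction uses one more derived set. We next show that the hypothesis on $T$ is necessary, by fixing the values of a best approximation on one derived set at a time.

THEOREM 8. *If $T^{(n)}=\emptyset$ and $\Gamma(G)\ge\gamma$, then $P_G$ has a selection with Lipschitz constant at most $2(13/\gamma^2)^n$.*

PROOF. Each set $T^{(j)}\setminus T^{(j+1)}$ is discrete and separable, so $T$ is countable and Lemma 5 applies. For $j=n,n-1,\dots,0$, we construct a Lipschitz mapping $f\mapsto(l_f,u_f)$ into the regular feasible boxes such that
$$[l_f,u_f]\subset[f-d(f),f+d(f)],\qquad l_f=u_f\ \text{ on }T^{(j)}. \tag{13}$$
For $j=n$, take $(f-d(f),f+d(f))$, which is 2-Lipschitz in $f$.

Suppose that a $K$-Lipschitz mapping has been constructed for $j+1$. Put $F:=T^{(j)}$, $F':=T^{(j+1)}$, and $D:=F\setminus F'$. It suffices to find $v_f\in\widetilde G\cap[l_f,u_f]$ such that $v_f|_F$ is continuous and $f\mapsto v_f$ is $(13K/\gamma^2)$-Lipschitz. Pinning the box to $v_f$ on $F$ then completes the step.

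If $F'=\emptyset$, then $F$ is finite, and we take $v_f:=\tilde\sigma(l_f,u_f)$.

Otherwise, let $r(t)$ be a point of $F'$ nearest to $t\in F$. The points of $D$ are isolated in $F$, and $\rho(r(t),p)\le2\rho(t,p)$ for $p\in F'$. So $r$ is continuous. A function on $F$ that vanishes on $F'$ is continuous exactly when its restriction to $D$ belongs to $c_0(D)$. Thus
$$Jg:=(g-g\circ r)|_D$$
defines a linear mapping $J:C(T)\to c_0(D)$ of norm at most 2.

By Lemma 5(ii), the sets $Q(f):=G\cap[l_f,u_f]$ satisfy the hypothesis of Proposition 11 with $\lambda=K/\gamma$. Every $g\in Q(f)$ equals $l_f$ on $F'$, so $y_f:=l_f\circ r=g\circ r$ is continuous on $F$. Proposition 11 gives a $(12K/\gamma)$-Lipschitz mapping $\beta:C(T)\to c_0(D)$ such that some $g\in Q(f)$ satisfies
$$y_f-\beta(f)\le g\le y_f+\beta(f)\qquad\text{on }D. \tag{14}$$

Add the bounds in (14) to the box $(l_f,u_f)$. The resulting box is feasible and is $(13K/\gamma)$-Lipschitz in $f$. Let $v_f$ be its image under $\tilde\sigma$. Then $f\mapsto v_f$ is $(13K/\gamma^2)$-Lipschitz. Moreover, $v_f-y_f$ vanishes on $F'$ and is dominated by $\beta(f)$ on $D$. So $v_f|_F$ is continuous, as required.

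For $j=0$, the set $[l_f,u_f]$ consists of one function. By Lemma 5(ii) and (13), this function lies in $P_G(f)$. ∎

Theorems 6–8 answer our question.

COROLLARY 9. *For a compact metric space $T$ and $0<\gamma\le1$, the following are equivalent:*

(a) *every closed subspace of $C(T)$ with $\Gamma\ge\gamma$ has a Lipschitz metric selection;*

(b) *every such subspace has a metric selection that is uniformly continuous on $C(T)$;*

(c) *$\gamma>1/2$, or $T$ has finite height.*

*If $T$ does not have finite height, then* (4) *holds and the supremum is attained.*

REMARK. The threshold does not appear in finite dimensions, even as growth of constants with the dimension. Let $\dim G<\infty$ and $\Gamma\ge\gamma$. Choose increasing finite sets $F_k$ with dense union such that restriction to $F_1$ is injective on $G$. Let $s_k(f)\in G$ restrict to $\sigma(f-d(f),f+d(f))$ on $F_k$. This sequence is bounded in $G$. By Lemma 3, its limit along a fixed free ultrafilter is a $(2/\gamma)$-Lipschitz metric selection, whatever the value of $\gamma$.

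We do not claim that the constant in Theorem 8, or the lower bound of order $\epsilon\log(1/\epsilon)$ in (11), is optimal.

## 4. CONSTRUCTION OF FUNCTIONS AND SUBSPACES

The first proposition is the nonexpansive insertion principle behind [12]; see also [13]. We include a short proof.

PROPOSITION 10. *On a compact metric space $(S,\rho)$, there is a 1-Lipschitz mapping $\Theta$ from the regular boxes into $C(S)$ such that $L\le\Theta(L,U)\le U$.*

PROOF. For $k\ge1$, put
$$L_k(x):=\sup_y\,(L(y)-k\rho(x,y)),\qquad U_k(x):=\inf_y\,(U(y)+k\rho(x,y)).$$
These functions are continuous and uniformly bounded, and $L_k\downarrow L$, $U_k\uparrow U$ pointwise. Define the jointly continuous function
$$\Phi(x,a):=\sum_k2^{-k}(a-L_k(x))_+-\sum_k2^{-k}(U_k(x)-a)_+.$$
The first sum is zero for $a\le L(x)$ and strictly increasing for $a\ge L(x)$. The second is strictly decreasing for $a\le U(x)$ and zero for $a\ge U(x)$. Since $L\le U$, the function $\Phi(x,\cdot)$ is strictly increasing on $\mathbb R$ and has its zero in $[L(x),U(x)]$.

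Call this zero $\Theta(L,U)(x)$. It is continuous in $x$, by strict monotonicity and the continuity of $\Phi$. The construction preserves order and commutes with adding a constant to both bounds. Hence it is 1-Lipschitz. ∎

The next proposition selects a rate of decay in a Lipschitz way, without selecting a function that has this rate.

PROPOSITION 11. *Let $J:C(T)\to c_0(D)$ be linear with $\|J\|\le2$. For $f\in C(T)$, let $Q(f)\subset C(T)$ be nonempty and closed. Suppose that, for all $f,f'$, every element of $Q(f)$ is within $\lambda\|f-f'\|$ of an element of $Q(f')$. Then there is a $12\lambda$-Lipschitz mapping $\beta:C(T)\to c_0(D)$ such that every $Q(f)$ contains a function $g$ with $|Jg|\le\beta(f)$.*

PROOF. Let $(f_k)$ be dense in $C(T)$. Choose nonempty finite sets $A_k\subset Q(f_k)$ successively, so that for $i<k$ every element of $A_i$ is within $\lambda\|f_i-f_k\|$ of an element of $A_k$. Define, pointwise on $D$,
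$$b_k:=\max\{|Ja|:a\in A_1\cup\dots\cup A_k\},\qquad\beta(f):=\inf_k\big(b_k+12\lambda\|f-f_k\|\big).$$
The mapping $\beta$ is $12\lambda$-Lipschitz. Its values lie in $c_0(D)$, because $b_k\in c_0(D)$ and $(f_k)$ is dense.

Fix $f$ and put $\delta_k:=\|f-f_k\|$. Let $k_1:=1$, and let $k_{m+1}$ be the least $k>k_m$ with $\delta_k<\delta_{k_m}/2$. If $\delta_{k_m}=0$, stop and put $k_{m+1}:=\infty$. Choose $a_m\in A_{k_m}$ with $\|a_{m+1}-a_m\|\le\frac32\lambda\delta_{k_m}$, and let $g$ be the limit or the last term of this sequence.

Since $\operatorname{dist}(a_m,Q(f))\le\lambda\delta_{k_m}$, we have $g\in Q(f)$. Also $\|g-a_m\|\le3\lambda\delta_{k_m}$. For $k_m\le k<k_{m+1}$ we have $\delta_{k_m}\le2\delta_k$, and therefore
$$|Jg|\le|Ja_m|+6\lambda\delta_{k_m}\le b_k+12\lambda\delta_k.$$
This covers every $k$, so $|Jg|\le\beta(f)$. ∎

Both of our examples are assembled from finite blocks in the following way.

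PROPOSITION 12. *Let $B_0,B_1,B_2,\dots$ be pairwise disjoint nonempty finite subsets of $T$, and put $X:=\{g\in C(T):g|_{B_0}=0\}$. For $i\ge1$, let $V_i\subset C(B_i)$ be $\gamma$-balanced, and suppose that $\operatorname{dist}(g|_{B_i},V_i)\to0$ for every $g\in X$. Then*
$$G:=\{g\in X:g|_{B_i}\in V_i\text{ for all }i\ge1\}$$
*satisfies $\Gamma(G)\ge\gamma$, and*
$$d(f)=\max\Big\{\|f|_{B_0}\|,\ \sup_{i\ge1}\operatorname{dist}(f|_{B_i},V_i)\Big\}. \tag{15}$$

PROOF. Let $d$ be the right side of (15), so that $d\le d(f)\le\|f\|$. Put
$$\delta:=\|f\|-d,\qquad l:=\max\{f-d,-\delta/\gamma\},\qquad u:=\min\{f+d,\delta/\gamma\}.$$
It suffices to find an element of $G\cap[l,u]$. Such an element proves (15), lies in $P_G(f)$, and has norm at most $\delta/\gamma$. This gives (1) for $g=0$, and the general case follows by translation.

We have $l\le u$ on $T$ and $l\le0\le u$ on $B_0$. So the closed convex set $Y:=X\cap[l,u]$ is nonempty. Lemma 3(ii), applied to $v=0$ and the box $(f-d,f+d)$ on $B_i$, shows that each $V_i$ meets $[l,u]$ on $B_i$. Let $R$ be the natural bounded linear mapping from $X$ into the $c_0$-sum of the quotients $C(B_i)/V_i$. Its kernel is $G$.

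Let $g\in Y$ and $e:=\|Rg\|>0$. By Lemma 3(ii), there are $v_i\in V_i\cap[l,u]$ with $\|v_i-g|_{B_i}\|\le e+e/\gamma\le2e/\gamma$. Tietze's theorem and truncation to $[l,u]$ give, for each $m$, a function $g_m\in Y$ with
$$\|g_m-g\|\le2e/\gamma,\qquad g_m|_{B_i}=v_i\quad(1\le i\le m).$$
The sequence $(Rg_m)$ is bounded, and each of its coordinates is eventually zero. So it converges weakly to zero in the $c_0$-sum. By Mazur's theorem, some convex combination $g'\in Y$ of the $g_m$ satisfies $\|Rg'\|\le e/2$ and $\|g'-g\|\le2e/\gamma$. Iteration yields, in finitely many steps or in the limit, an element of $Y\cap\ker R$. ∎

PROPOSITION 13. *If $T$ is infinite, there is a subspace $G$ with $\Gamma(G)\ge\gamma$ and $\Lambda_s(G)\ge2/\gamma$.*

PROOF. Choose an accumulation point $z$ and points $x_i,y_i\ne z$, all distinct, with $x_i\to z$ and $y_i\to z$. Apply Proposition 12 with
$$B_0=\{z\},\qquad B_i=\{x_i,y_i\},\qquad V_i=\{v:v(x_i)=\gamma v(y_i)\}.$$
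Its hypotheses are immediate, so $\Gamma(G)\ge\gamma$.

Let $\phi_n:T\to[0,1]$ be continuous, equal to 1 at $x_n$, and equal to 0 at all the other chosen points. Put $f_n:=1-\gamma/2+\gamma\phi_n$. In (15), approximate $f_n$ by $(\gamma,1)$ on $B_n$ and by 0 on the other blocks. This gives $d(f_n)=1-\gamma/2$. Hence every $g\in P_G(f_n)$ has $g(x_n)\ge\gamma$, that is, $g(y_n)\ge1$.

For any metric selection $s$, we have $s(1)(y_n)\to s(1)(z)=0$. Thus $\liminf_n\|s(f_n)-s(1)\|\ge1$, whereas $\|f_n-1\|=\gamma/2$. ∎

Let $\Omega$ be the set of finitely supported real sequences $\alpha$ with $\|\alpha\|:=\max_i|\alpha_i|\le1$.

PROPOSITION 14. *Suppose that $T$ does not have finite height. Then there exist a subspace $G$ with $\Gamma(G)\ge1/2$, an open set $W$ meeting every $T^{(n)}$, points $a_i,b_i\in W$, and an isometry $\alpha\mapsto f_\alpha$ of $\Omega$ into $C(T)$ such that:*

(i) *if $p\in W\cap T^{(n+1)}$ and $O$ is a neighborhood of $p$, then $a_i,b_i\in O\cap T^{(n)}$ for infinitely many $i$;*

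(ii) *$g(a_i)-g(b_i)=\alpha_i$ for all $\alpha\in\Omega$, $g\in P_G(f_\alpha)$, and $i\ge1$.*

PROOF. By compactness, there is $p_0\in\bigcap_nT^{(n)}$. The set $T^{(1)}$ is infinite, so it contains distinct points $x_0,y_0$ other than $p_0$. Choose open neighborhoods $W,W_1,W_2$ of $p_0,x_0,y_0$ with pairwise disjoint closures. Choose sequences of distinct points $x_i\in W_1\setminus\{x_0\}$ and $y_i\in W_2\setminus\{y_0\}$ converging to $x_0$ and $y_0$.

Consider the pairs $(O,n)$, where $O$ belongs to a countable base of $W$, $n\ge0$, and $O\cap T^{(n+1)}\ne\emptyset$. List them as $(O_i,n_i)$, with each pair occurring infinitely often. Each $O_i$ contains an accumulation point of $T^{(n_i)}$. So we can choose $a_i,b_i\in O_i\cap T^{(n_i)}$, distinct from each other and from all earlier choices, with $\rho(a_i,b_i)<1/i$. This gives (i).

Put $B_0:=\{x_0,y_0\}$, $B_i:=\{a_i,b_i,x_i,y_i\}$, and
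$$V_i:=\{v\in C(B_i):v(a_i)-v(b_i)=v(x_i)=v(y_i)\}.$$
The circuits of $V_i$ are
$$\pm\tfrac12(\delta_{x_i}-\delta_{y_i}),\qquad\pm\tfrac13(\delta_{a_i}-\delta_{b_i}-\delta_{x_i}),\qquad\pm\tfrac13(\delta_{a_i}-\delta_{b_i}-\delta_{y_i}),$$
where $\delta_t$ is the unit mass at $t$. Hence $V_i$ is $\frac12$-balanced. If $g\in C(T)$ vanishes on $B_0$, then $g(x_i)$, $g(y_i)$, and $g(a_i)-g(b_i)$ all tend to zero, so $\operatorname{dist}(g|_{B_i},V_i)\to0$. Proposition 12 therefore gives a subspace $G$ with $\Gamma(G)\ge1/2$.

Let $f_0\in C(T)$ equal $0$ on $W$, $1$ on $W_1$, and $-1$ on $W_2$. Choose continuous functions $\phi_i:T\to[0,1]$ with $\phi_i(x_i)=\phi_i(y_i)=1$ and with pairwise disjoint supports in $(W_1\cup W_2)\setminus B_0$. Then
$$f_\alpha:=f_0+\sum_i\alpha_i\phi_i$$
defines an isometry on $\Omega$.

On $B_i$, the values of $f_\alpha$ are $(0,0,1+\alpha_i,-1+\alpha_i)$. This vector is at distance 1 from $(\alpha_i,0,\alpha_i,\alpha_i)\in V_i$. Since $|f_\alpha|=1$ on $B_0$, formula (15) gives $d(f_\alpha)=1$. Consequently, every $g\in P_G(f_\alpha)$ satisfies $g(x_i)\ge\alpha_i\ge g(y_i)$. The relations defining $V_i$ now give (ii). ∎
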